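# How often and how far ahead to re-plan in Markov decision processes with small steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted Markov decision process with finitely many actions and bounded steps of size $\varepsilon$ is close to a deterministic control problem, and an optimal deterministic plan, played blindly, is asymptotically optimal. We ask what happens if the plan is recomputed from the observed state every $\tau$ units of time, looking $T$ units ahead. Suppose that the drift is $L$-Lipschitz and independent of $\varepsilon$, the discount rate is $r$, and the data have Hölder regularity $\gamma\in(0,2]$. We determine the worst-case shortfall from the deterministic value up to constant factors, simultaneously in $\varepsilon$, $\tau$ and $T$. The optimal deterministic feedback is asymptotically optimal in all such models if and only if $\gamma>1$ and $r>L$. For $\gamma=2$ and $r<L$, the critical review interval with unlimited lookahead is $\varepsilon^{r/(2L-r)}$. With a review in every period, looking too far ahead is harmful, and the critical lookahead is $\log(1/\varepsilon)/(2L-r)$.

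**Keywords:** Markov decision processes, certainty equivalence, receding horizon control, deterministic approximation

**JEL Classification Numbers:** C02, C44, C61

## 1. Introduction

A decision maker with a finite action set $\mathcal A$ controls a chain in $\mathbb R^d$,

$$X_{n+1}=X_n+\varepsilon f_{n+1}(X_n,A_n),\qquad X_0=x,\tag{1}$$

where the random increment $f_{n+1}(x,a)$ has mean $b(x,a)$. With $\lambda=e^{-r\varepsilon}$, a strategy $\sigma$ earns her

$$U^\varepsilon(x,\sigma)=E^\sigma_x\sum_{n\ge0}(1-\lambda)\lambda^n u(X_n,A_n).$$

Deleting the noise gives the mean-field model

$$y_{n+1}=y_n+\varepsilon b(y_n,a_n),\qquad y_0=x.\tag{2}$$

Staudigl (2013) shows that the values of both problems converge to that of a continuous-time control problem. To obtain a good strategy for (1), he constructs an optimal Markov strategy for (2), his equation (14). He does not apply it to the observed state. He runs it along (2), records the actions, and plays the record blindly, his equation (15).

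We ask whether this precaution is necessary, and exactly how much of it is needed. The two strategies belong to one family: every $\tau$ units of time, solve the mean-field problem over the next $T$ units from the observed state, and follow the solution until the next review. We show that the worst-case shortfall from the mean-field value, for $\tau\le1$, has exact order

$$\min\Big\{1,\ e^{-rT}+\frac1\tau\int_0^T e^{-rt}\min\{1,\sqrt{\varepsilon\tau}\,e^{Lt}\}^{\gamma}\,dt\Big\}.$$

Here $L$ and $\gamma$ are the Lipschitz constant and the regularity exponent of Section 2.1.1. The first term is the familiar cost of myopia. The second increases both with the frequency of reviews and with the lookahead. It need not vanish as $\varepsilon\to0$, even for smooth data.

The closest earlier work concerns mean-field population models. Gast, Gaujal and Le Boudec (2012) propose re-solving in every period and note that their theorem does not establish its asymptotic optimality. Bäuerle and Höfer (2023) give an example in which a feedback priority rule for the deterministic problem fails in the stochastic one. So the possibility of failure is known. In the other direction, Messerer et al. (2024) prove a fourth-order loss in the noise level for smooth, unconstrained, finite-horizon problems with unique nondegenerate optimizers. Liu, Shi and De Schutter (2024) and Moldenhauer et al. (2026) bound the loss of stabilizing predictive controllers under model mismatch. Our bounds need no stability or nondegeneracy, and they match for every pair $(\tau,T)$. To our knowledge, neither they nor the resulting thresholds were known.

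Several of the ideas have precedents. Infrequent reviews are used in queueing (Maglaras, 2000), revenue management (Bumpensanti and Wang, 2020) and robust stabilization (Sontag, 1999). Short horizons protect against estimation error in Jiang et al. (2015). The exponent $r/L$ is classical for value functions (Capuzzo-Dolcetta and Ishii, 1984), and a similar capped exponential integral appears in robust control (Gim, Yang and Kim, 2026). Our counterexample accumulates transaction costs, as frequent hedging does in Leland (1985).

### 1.1 An example

The following heuristic explains the formula. A firm operates a plant at an unstable equilibrium and can pay to correct deviations. Between reviews, noise produces a deviation $h\approx\sqrt{\varepsilon\tau}$. The mean-field model predicts that it will grow like $he^{Lt}$, and the integral above is the predicted damage. The firm will pay nearly that much for a correction, because its model says that the plant will then stay in equilibrium forever. At the next review it faces a new deviation and pays again. It thus insures against the same damage $1/\tau$ times per unit of time.

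## 2. Problem formulation

### 2.1 The discrete problem

Given the past, with $X_n=x$ and $A_n=a$, the increment in (1) has law $\mu^\varepsilon_a(\cdot|x)$. Strategies may be randomized and history dependent. The value is $V^\varepsilon(x)=\sup_\sigma U^\varepsilon(x,\sigma)$.

#### 2.1.1 Standing hypotheses

Fix $r,L>0$ and $\gamma\in(0,2]$. Norms are Euclidean, and $\varepsilon\le 1/2$. The class $\mathcal M(\gamma,L)$ consists of the models that satisfy the following for some $M$ independent of $\varepsilon$.

**Assumption 2.1.** *Each $\mu_a^\varepsilon(\cdot|x)$ is supported in the ball of radius $M$ and has mean $b(x,a)$. Each $b(\cdot,a)$ is $L$-Lipschitz.*

**Assumption 2.2.** *We have $|u|\le M$. If $\gamma\le1$, each $u(\cdot,a)$ is $\gamma$-Hölder with constant $M$. If $\gamma>1$, then $u$ and $b$ are differentiable in $x$, $\|Du\|\le M$, and $Du$, $Db$ are $(\gamma-1)$-Hölder with constant $M$.*

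For $\gamma\le1$ these are Staudigl's hypotheses, restricted to a drift that does not depend on $\varepsilon$. Positive constants $c,C$ may depend on $r,L,\gamma,M$, but not on $\varepsilon$, $\tau$, $T$ or the state. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 The mean-field problem and re-planning

For $m\in\mathbb N\cup\{\infty\}$ and a *plan* $\mathbf a\in\mathcal A^m$, let $y$ solve (2) and put

$$J_m(x,\mathbf a)=\sum_{n<m}(1-\lambda)\lambda^nu(y_n,a_n),\qquad v_m^\varepsilon(x)=\max_{\mathbf a}J_m(x,\mathbf a).$$

Set $v^\varepsilon_0=0$ and $v^\varepsilon=v^\varepsilon_\infty$.

Let $1\le k\le m\le\infty$, $\tau=k\varepsilon$ and $T=m\varepsilon$. At each *review date* $n=0,k,2k,\dots$, a *$(\tau,T)$-strategy* selects a maximizer of $J_m(X_n,\cdot)$ and plays its first $k$ actions. Ties may be broken in any measurable, non-anticipating way. Staudigl's (14), used as a feedback, is an $(\varepsilon,\infty)$-strategy. His (15) is an $(\infty,\infty)$-strategy.

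Define

$$\omega_T(h)=\int_0^Te^{-rt}\min\{1,he^{Lt}\}^\gamma\,dt,\qquad \theta=\min\{\gamma,r/L\}.$$

Splitting the integral at $t_h=L^{-1}\log(1/h)$ gives, for $0<h\le1$,

$$\omega_\infty(h)\asymp h^\theta\ \text{ if }r\ne\gamma L,\qquad \omega_\infty(h)\asymp h^\theta\log(e/h)\ \text{ if }r=\gamma L.\tag{3}$$

**Lemma 2.3.** *The function $\omega_T$ is continuous and non-decreasing, and $\omega_T(h)/h^2$ is non-increasing. For $\delta,h\in(0,1]$,*

$$\omega_T(\delta h)\le(\delta^{\gamma/2}+\delta^{r/(2L)})\,\omega_T(h).\tag{4}$$

*Proof.* The first assertions hold for the integrand. For (4), put $t'=\log(1/\delta)/(2L)$. If $t\le t_h+t'$, then $\delta he^{Lt}\le\sqrt\delta\min\{1,he^{Lt}\}$. The rest of the integral, if any, is at most $e^{-rt'}\int_{t_h}^{T-t'}e^{-rt}dt\le e^{-rt'}\omega_T(h)$. □

**Lemma 2.4.** *Fix non-anticipating actions. Let $\tilde X$ follow (1) for its first $k$ steps and the recursion (2) afterwards. Let $y$ follow (2) with the same actions and initial state. Then*

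$$E\|\tilde X_n-y_n\|^2\le C\varepsilon\min\{k\varepsilon,1\}\,e^{2Ln\varepsilon}.\tag{5}$$

*Consequently,*

$$\sup_x|V^\varepsilon(x)-v^\varepsilon(x)|\le C\varepsilon^{\min\{\theta,1\}/2}\log(1/\varepsilon).\tag{6}$$

*Proof.* Put $e_n=\tilde X_n-y_n$. The noise is a martingale difference, so

$$E\|e_{n+1}\|^2\le(1+\varepsilon L)^2E\|e_n\|^2+M^2\varepsilon^2\mathbf 1_{n<k}.$$

Iteration gives $E\|e_n\|^2\le M^2\varepsilon e^{2Ln\varepsilon}\int_0^{k\varepsilon}e^{-2Lt}dt$, which proves (5).

Now take $k=\infty$. The utility is bounded and $\min\{\gamma,1\}$-Hölder. By (5), and (3) with this exponent, $|U^\varepsilon(x,\sigma)-E_x^\sigma J_\infty(x,(A_n))|$ is bounded by the right side of (6) for every $\sigma$. The supremum of $E_x^\sigma J_\infty(x,(A_n))$ over strategies is $v^\varepsilon(x)$. □

## 3. The main result

Write $\bar\tau=\min\{\tau,1\}$ and

$$R(\varepsilon,\tau,T)=\min\Big\{1,\ e^{-rT}+\frac{\omega_T(\sqrt{\varepsilon\bar\tau})}{\bar\tau}\Big\}.$$

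**Theorem 3.1.** *Let $r,L>0$ and $\gamma\in(0,2]$.*

*(i) In every model of $\mathcal M(\gamma,L)$, every $(\tau,T)$-strategy $\sigma$ satisfies*

$$v^\varepsilon(x)-U^\varepsilon(x,\sigma)\le C\,R(\varepsilon,\tau,T)\qquad\text{for all }x.$$

*(ii) There is a single model in $\mathcal M(\gamma,L)$, with three actions and $d=6$, that has the following property. For all sufficiently small $\varepsilon$ and all $(\tau,T)$, there is $x\in[0,\pi]^6$ such that every $(\tau,T)$-strategy satisfies*

$$v^\varepsilon(x)-U^\varepsilon(x,\sigma)\ge c\,R(\varepsilon,\tau,T).$$

*There is also a point of this cube at which $v^\varepsilon-V^\varepsilon\ge c\,\omega_\infty(\sqrt\varepsilon)$. The drift of this model is $C^\infty$, and so is its utility if $\gamma=2$.*

By (6), $R$ is also the order of the worst-case regret $V^\varepsilon-U^\varepsilon$ whenever it is of larger order than the right side of (6).

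Call a schedule $(\tau_\varepsilon,T_\varepsilon)$ *safe* if $V^\varepsilon-U^\varepsilon(\cdot,\sigma^\varepsilon)\to0$ uniformly on compact sets, in every model of $\mathcal M(\gamma,L)$ and for all $(\tau_\varepsilon,T_\varepsilon)$-strategies $\sigma^\varepsilon$.

**Corollary 3.2.** *A schedule is safe if and only if $R(\varepsilon,\tau_\varepsilon,T_\varepsilon)\to0$. In particular:*

*(a) The mean-field feedback, with schedule $(\varepsilon,\infty)$, is safe if and only if $\gamma>1$ and $r>L$.*

*(b) If $\theta\le1$ and $r\ne\gamma L$, then $(\tau_\varepsilon,\infty)$ is safe if and only if $\tau_\varepsilon/\varepsilon^{\theta/(2-\theta)}\to\infty$.*

*(c) If $\gamma>1$ and $r\le L$, then $(\varepsilon,T_\varepsilon)$ is safe if and only if*

$$T_\varepsilon\to\infty\quad\text{and}\quad\kappa^*\log(1/\varepsilon)-T_\varepsilon\to\infty,\qquad\text{where }\kappa^*=\frac{\gamma-1}{\gamma L-r}.$$

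*(d) If $\gamma=2$ and $r<2L$, the lookahead $T_\varepsilon=\log(1/\varepsilon)/(2L)+O(1)$ gives $v^\varepsilon-U^\varepsilon\le O(\varepsilon^{r/(2L)})$ for every review interval $\tau\le T_\varepsilon$. No strategy has a worst-case shortfall of smaller order.*

Thus, for smooth data, truncating the lookahead repairs the feedback. The result is a Markov strategy that uses no knowledge of the noise and attains the best possible worst-case order.

In Theorem 3.1(ii), the bad initial state depends on $\varepsilon$ and the schedule, and the noise depends on the state. The critical exponents are unchanged if the initial state must be fixed.

**Theorem 3.3.** *In each case below there are a model in $\mathcal M(\gamma,L)$ and a state $x$, both independent of $\varepsilon$, such that all $(\tau_\varepsilon,T_\varepsilon)$-strategies satisfy*

$$\liminf_{\varepsilon\to0}\,[V^\varepsilon(x)-U^\varepsilon(x,\sigma^\varepsilon)]>0.$$

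*(a) $\theta\le1$, $\tau_\varepsilon=\varepsilon$ and $T_\varepsilon=\infty$.*

*(b) $\theta<1$, $T_\varepsilon=\infty$ and $\tau_\varepsilon\le\varepsilon^\beta$, for a fixed $\beta\in(\theta/(2-\theta),1]$.*

*(c) $\gamma>1$, $r\le L$, $\tau_\varepsilon=\varepsilon$ and $T_\varepsilon=\kappa\log(1/\varepsilon)+O(1)$, for a fixed $\kappa\ge\kappa^*$.*

*In (a) and (c) the noise is additive and i.i.d. If $r\le L$, the drift and utility in (a) are $C^\infty$.*

The upper bound combines a weak error estimate for one review period with the usual telescoping argument for rolling horizons. The lower bound is harder, because it must control every exact optimizer of a discrete problem, and such optimizers may delay actions to fine-tune the state. We separate the opportunity to correct from the instability, and let corrections become more expensive over time. An exchange argument then determines the beginning of every optimal plan. Finally, we tune the speed of correction so that the decision maker is correcting for a positive fraction of the time.

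## 4. Conclusion

Convergence of values does not justify using the deterministic solution as a feedback. For smooth models, that step is always justified exactly when the discount rate exceeds the Lipschitz constant. Otherwise one must limit either the frequency of reviews or the lookahead, and Theorem 3.1 gives the trade-off.

These are worst-case statements, and re-planning can be useful in a particular model. We have not treated drifts that depend on $\varepsilon$, or reviews at random times. For $\theta<1$, we also leave open whether failure at a fixed initial state can occur exactly at $\tau\asymp\varepsilon^{\theta/(2-\theta)}$.

## 5. Proofs

### 5.1 The upper bound

Fix $x$ and a maximizer $\mathbf a$ of $J_m(x,\cdot)$. Take $\tilde X$, $y$ and $e=\tilde X-y$ as in Lemma 2.4, with these actions, and put $h=\sqrt{\varepsilon\bar\tau}$. By (5),

$$E\|e_n\|^\gamma\le C(he^{Ln\varepsilon})^\gamma.$$

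If $\gamma>1$, expand $b$ at the deterministic point $y_n$. This gives

$$\|Ee_{n+1}\|\le(1+\varepsilon L)\|Ee_n\|+M\varepsilon E\|e_n\|^\gamma.$$

Since $\gamma L>L$, summation yields $\|Ee_n\|\le C(he^{Ln\varepsilon})^\gamma$. Using Hölder continuity of $u$ for $\gamma\le1$, its first-order expansion for $\gamma>1$, and its boundedness, we obtain

$$|Eu(\tilde X_n,a_n)-u(y_n,a_n)|\le C\min\{1,he^{Ln\varepsilon}\}^\gamma.$$

Sum over $n<m$ with weights $(1-\lambda)\lambda^n=r\int_{n\varepsilon}^{(n+1)\varepsilon}e^{-rt}dt$. The total error is at most $C\omega_T(h)$, which settles $k=\infty$.

For finite $k$, the terms with $n\ge k$ form the payoff of a mean-field plan started at $X_k$. Hence

$$v_m^\varepsilon(x)\le E\Big[\sum_{n<k}(1-\lambda)\lambda^nu(X_n,a_n)+\lambda^kv^\varepsilon_{m-k}(X_k)\Big]+C\omega_T(h).$$

Replacing $v^\varepsilon_{m-k}$ by $v^\varepsilon_m$ costs at most $M\lambda^m(1-\lambda^k)$. Apply the resulting inequality conditionally at every review date and sum:

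$$v_m^\varepsilon(x)-U^\varepsilon(x,\sigma)\le M\lambda^m+\frac{C\omega_T(h)}{1-\lambda^k}.$$

We have $1-\lambda^k\ge(1-e^{-r})\bar\tau$, $|v^\varepsilon-v^\varepsilon_m|\le Me^{-rT}$ and $v^\varepsilon-U^\varepsilon\le2M$. This proves Theorem 3.1(i). □

### 5.2 A model and its optimal plans

From now on $\varepsilon$ is sufficiently small. Fix two smooth functions:

- $\chi$ is non-decreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$, and has $\chi'\le1$.
- $P$ is positive and constant outside a bounded interval. The function $Q(s)=e^{-rs}P(s)$ is strictly increasing on $[0,5]$, with $Q(0)=1$, $Q(2)=2$ and $Q(3)=16$.

The actions are $-1,0,1$, and a nonzero action is called a *correction*. The state is $(z,s,w,\nu,\nu',\zeta)$. The last three coordinates never change. They encode a speed $\eta=L\sin\nu$, a fee $\phi=\sin\nu'$ and a noise range $\zeta$. With independent fair signs $\xi_n$, set

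$$\begin{aligned}
z_{n+1}&=z_n+\varepsilon\big[\eta\chi(5-s_n)a_n+L\chi(s_n-5)\sin z_n+\xi_{n+1}\mathbf 1_{|z_n|<\zeta}\big],\\
s_{n+1}&=s_n+\varepsilon,\qquad w_{n+1}=w_n+\varepsilon L\sin w_n,\\
u&=-\phi P(s)|a|-\chi(s-5)\chi(w-1)|\sin(z/2)|^\gamma.
\end{aligned}$$

We call this the *confined model*. In the *free model* the indicator is replaced by $1$. We call $s$ the *clock* and the second loss in $u$ the *damage*.

Both models belong to $\mathcal M(\gamma,L)$. Only the $z$- and $w$-rows of $Db$ are nonzero, and they are orthogonal. Each has norm at most $L$, because $\chi,\chi'\in[0,1]$ and $\sin^2+\cos^2=1$. The other hypotheses are immediate. If $\phi\ge0$, then $u\le0$, and $v^\varepsilon=0$ wherever $z=0$.

Until Section 5.4, let $w=\pi$ and $T\ge9$. Consider a review with clock $s_0\in[0,1]$. Let $g(z)$ be the mean-field damage within the lookahead, discounted to clock $0$, when the position on first reaching $s\ge5$ is $z$.

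**Lemma 5.1.** *We have $g(z)\le C\omega_T(|z|)$ for all $z$, and $g(z)\ge c\,\omega_T(|z|)$ for $\varepsilon\le|z|\le\pi$.*

*Proof.* The upper bound follows from $|z_n|\le|z|e^{L(s_n-5)}$.

For the lower bound take $z>0$. The orbit is non-decreasing and stays in $[0,\pi]$. From clock $7$ on, it iterates the increasing map $F(z)=z+\varepsilon L\sin z$. On $[0,1]$, the inequality $\sin z\ge z(1-z)$ gives $F(z)\ge(1+\varepsilon L)z/(1+\varepsilon Lz)$. Iterating this fractional linear map yields

$$F^n(z)\ge\tfrac12\min\{1,(1+\varepsilon L)^nz\}\ge\tfrac14\min\{1,e^{Ln\varepsilon}z\}.$$

The last step uses $z\ge\varepsilon$ and the bound $(1+\varepsilon L)^n\ge\frac12e^{Ln\varepsilon}$ for $n\varepsilon\le1+L^{-1}\log(1/\varepsilon)$. For $z\in[1,\pi]$ the conclusion is trivial.

As $\sin(z/2)\ge z/\pi$, we get $g(z)\ge c\,\omega_{T-8}(z)$. The logarithm of the integrand defining $\omega$ is $(r+\gamma L)$-Lipschitz in $t$. Its integral over $[T-8,T]$ is therefore at most a constant times that over $[T-9,T-8]$, and $\omega_{T-8}\ge c\,\omega_T$. □

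For $\eta,\phi>0$, define the step and the unit price of a correction by

$$q=\varepsilon\eta,\qquad p=(1-\lambda)\phi/q.$$

**Lemma 5.2.** *There is a constant $C_0\ge\max\{1,1/r\}$ with the following property. Suppose that $\eta\le1/4$, and that at a review with clock in $[0,1]$ the number $h=|z|$ satisfies $4\varepsilon\le h\le\eta$ and*

$$C_0\,\omega_T(q)\le ph\le\omega_T(h)/C_0.\tag{7}$$

*Then every optimal plan begins with at least $h/(2q)$ consecutive actions $-\operatorname{sign}z$.*

*Proof.* Take $z=h>0$. An optimal plan minimizes

$$pq\sum_nQ(s_n)|a_n|+g(z'),\qquad z'=h+q\sum_n\chi(5-s_n)a_n.$$

Every plan has $|z'|\le7\eta<\pi$.

Call a date early if $s_n\le3$. The early corrections of an optimal plan all have the same sign, since deleting an opposite pair lowers the cost and preserves $z'$. They occupy an initial segment of dates, since $Q$ is strictly increasing. Thus $z'=h+jq+\rho$, where $j$ is the signed number of early corrections. The late corrections produce $\rho$ and cost at least $16p|\rho|$.

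Compare with the plan that plays $-1$ for the first $\lfloor h/q\rfloor$ dates and $0$ afterwards. Its corrections end by clock $2$, and it leaves $0\le z'<q$. For large $C_0$, its total cost is at most $2ph+C\omega_T(q)\le4ph$. An optimal plan therefore has $|\rho|\le h/4$ and $g(z')\le4ph$.

If $|z'|\ge h/4$, Lemmas 5.1 and 2.3 give $g(z')\ge c\,\omega_T(h)/16$. By (7) this exceeds $4ph$ for large $C_0$. Hence $|z'|<h/4$, and $jq=z'-h-\rho<-h/2$. □

### 5.3 The controlled process

Put $H=\varepsilon/\eta$ and $N=\eta^{-2}$, so that $H=Nq=\varepsilon\sqrt N$. In the confined model take $\zeta=7H$ and $\ell=9$. In the free model take $\ell=\log(1/\varepsilon)\ge9$.

**Lemma 5.3.** *There is $\eta_0>0$ with the following property. Suppose that $\eta\le\eta_0$, that $k\le N\le1/(\ell\varepsilon)$, and that (7) holds for all $h\in[2H,\ell H]$. Then, from any state with $|z|<2H$ and clock in $[0,1/2]$, every $(\tau,T)$-strategy has payoff at most $-c\phi$.*

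*Proof.* We consider only reviews with clock at most $1$. Corrections move $z$ by at most $kq\le H$ in one review period. Lemma 5.2 gives the following rule.

> (∗) If $2H\le|z|\le\ell H$ at a review, all $k$ actions of that period equal $-\operatorname{sign}z$.

*Step 1: escape is unlikely.* Let $B$ be the event that $|z|>\ell H$ at some review.

In the confined model $B$ is empty. A period starting in $[2H,9H]$ has only downward corrections, so $z$ stays below $\max\{9H,\zeta+\varepsilon\}=9H$. In a period starting below $2H$, we have $z\le\zeta+\varepsilon+H\le9H$ throughout, because the noise is off above $\zeta$. Symmetry and induction prove the claim.

In the free model write $S_n=\xi_1+\dots+\xi_n$. Suppose the first escape is upward, at review $n$. Let $l$ be the last earlier review with $z_l<2H$. By (∗), all actions from date $l+k$ to date $n-1$ are $-1$. Therefore

$$S_n-S_l-\eta(n-l)\ge(\ell-4)/\eta.$$

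The process $\exp(2\eta(S_n-\eta n))$ is a supermartingale. For each $l$, the displayed inequality thus holds for some $n$ with probability at most $e^{-2(\ell-4)}$. Summing over $l$ and the two directions gives $\Pr(B)\le C\varepsilon$.

*Step 2: corrections are frequent.* Let $n_1=k\lceil N/k\rceil\in[N,2N]$. Divide time into consecutive windows of $2n_1$ steps. Within a window, corrections move $z$ by at most $4H$.

Suppose $z\ge0$ at the start of a window, the other case being symmetric. Let $G$ be the event that $\varepsilon S$ rises by at least $8H$ over the first half, and never falls more than $H$ below its running maximum within the window. By Donsker's theorem and the full support of Wiener measure (Billingsley, 1999), $G$ has conditional probability at least an absolute constant $c_1>0$, provided $\eta_0$ is small.

On $G$ we have $z_n\ge2H$ at every date $n$ in the second half. In the free model this follows from $z_n\ge8H-H-4H$. In the confined model there are two cases.

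- If $z<\zeta$ at all dates of the window up to $n$, then inductively $z\ge-5H>-\zeta$. The noise stays on, and the same bound applies.
- Otherwise, start from the last date up to $n$ at which $z\ge\zeta$. The same induction gives $z_n\ge\zeta-H-4H=2H$.

By (∗), on $G\setminus B$ every action in the second half is a correction. A window lasts at most $4N\varepsilon\le4/9$ units of time. The second halves of the windows completed by clock $1$ therefore contain at least $1/(8\varepsilon)$ dates. The expected number of corrections before clock $1$ is at least $(c_1-C\varepsilon)/(8\varepsilon)$. Each has discounted cost at least $(1-\lambda)\phi$, and $u\le0$. □

### 5.4 The lower bound

We prove Theorem 3.1(ii) in the confined model, starting at clock $0$. All initial states below can be taken in $[0,\pi]^6$. Put

$$\Lambda(t)=\omega_T(\sqrt{\varepsilon t})/t.$$

It suffices to find a shortfall $ce^{-rT}$ for every finite $T$, and a shortfall $c\min\{1,\Lambda(\bar\tau)\}$ for $T\ge9$.

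*The term $e^{-rT}$.* Take $\zeta=0$, $\eta=\min\{L,1\}$, $\phi>0$ and $z=\lfloor1/\varepsilon\rfloor q$. Choose $w_0\in(0,1)$ so that $w_n=1$ at $n=m+\lceil5/\varepsilon\rceil$.

A plan made before clock $5$ sees no damage, so it contains no correction. Later corrections have no effect. Thus $z$ stays in $[\eta/2,\pi]$, while $w\ge3$ from time $T+C$ on. It follows that $U^\varepsilon\le-ce^{-rT}$. Cancelling $z$ exactly during the first unit of time shows that $v^\varepsilon\ge-C\phi$. Take $\phi$ to be a sufficiently small multiple of $e^{-rT}$.

*The second term for $\tau>1/9$.* Take $z=\eta=\phi=0$, $w=\pi$ and $\zeta=\sqrt\varepsilon$. Actions are now irrelevant. By the central limit theorem, $|z|$ reaches $\zeta$ before clock $5$ with probability at least $c$. The noise then stays off forever. Lemma 5.1 with $T=\infty$ gives

$$v^\varepsilon-V^\varepsilon\ge c\,\omega_\infty(\sqrt\varepsilon).$$

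This proves the additional assertion of the theorem. It also settles the present case, since $\Lambda(\bar\tau)\le9\omega_\infty(\sqrt\varepsilon)$.

*The second term for $\tau\le1/9$.* Let $K$ be a large constant and $t_0=\max\{\tau,K\varepsilon\}$. Since $\tau\le t_0\le K\tau$, we have $\Lambda(t_0)\ge\Lambda(\tau)/K$. For small $\varepsilon$, also $t_0\le1/9$ and $\Lambda(1/9)\le1$. By continuity there is $t\in[t_0,1/9]$ with $\Lambda(t)=\min\{1,\Lambda(t_0)\}$.

Take $z=0$, $w=\pi$ and

$$\eta=\sqrt{\varepsilon/t},\qquad H=\sqrt{\varepsilon t},\qquad\zeta=7H,\qquad p=\frac{\omega_T(H)}{9C_0H}.$$

The corresponding fee is $\phi=\varepsilon\Lambda(t)/(9C_0(1-\lambda))$, which lies in $[c\Lambda(t),1]$. We have $\eta\le K^{-1/2}\le\min\{\eta_0,L\}$ and $k\le N=t/\varepsilon\le1/(9\varepsilon)$.

For $h\in[2H,9H]$, the right inequality of (7) holds by monotonicity of $\omega_T$. The left one follows from (4) for large $K$, because $q=\eta^2H\le H/K$. Lemma 5.3 now gives

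$$v^\varepsilon-U^\varepsilon\ge c\phi\ge c\min\{1,\Lambda(\tau)\}.$$

This completes the proof of Theorem 3.1. □

*Proof of Corollary 3.2.* The criterion follows from Theorem 3.1 and (6). Parts (a) and (b) then follow from (3).

For (c), if $1\le T\le L^{-1}\log(1/\varepsilon)$, then

$$\omega_T(\varepsilon)/\varepsilon\asymp\varepsilon^{\gamma-1}e^{(\gamma L-r)T}.$$

The left side increases with $T$, and $\kappa^*\le1/L$. This gives the stated condition.

For (d), use $\omega_T(\sqrt{\varepsilon\bar\tau})/\bar\tau\le C\varepsilon e^{(2L-r)T}$. Optimality follows from (3) and the additional assertion in Theorem 3.1(ii). □

### 5.5 Fixed initial states

We prove Theorem 3.3. In each case $v^\varepsilon\ge0$ at the chosen state. By (6), it suffices to show that $\limsup U^\varepsilon<0$. Constants may now depend on the fixed parameters of the schedule.

*Cases (a) and (c).* Build the free model with parameters $(\gamma',L')$ in place of $(\gamma,L)$, as follows.

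- In (a), take $(2,r)$ if $r\le L$. Otherwise $\gamma\le1$, and we take $(1,L)$.
- In (c) with $\kappa\ge1/r$, take $(\gamma,r)$.
- In (c) with $\kappa<1/r$, take $\gamma'=\gamma$ and define $L'$ by $\gamma L'-r=(\gamma-1)/\kappa$. Then $L'\le L$ and $\kappa L'<1$.

The model belongs to $\mathcal M(\gamma,L)$. For some $C_1$, its own modulus satisfies

$$\omega_T(h)\le C_1h\quad(h\le\varepsilon),\qquad\omega_T(h)\ge h/C_1\quad(\varepsilon\le h\le\varepsilon\log^2(1/\varepsilon)).\tag{8}$$

For the first choice this follows from (3). For the second, (3) gives the upper bound, and the lower bound follows by integrating over a unit interval near $r^{-1}\log(1/h)-O(1)$. For the third, $he^{L'T}\le1$ throughout both ranges, so $\omega_T(h)\asymp h^\gamma\varepsilon^{1-\gamma}$.

Fix $0<\eta\le\min\{\eta_0,L',1/(C_0C_1)\}$ so small that $\phi=\eta/(rC_0C_1)\le1$. Then $1/2\le C_0C_1p\le1$. By (8), condition (7) holds on $[2H,\ell H]$. Lemma 5.3 gives $U^\varepsilon\le-c\phi$ from the fixed state with $z=s=0$, $w=\pi$ and these parameters.

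*Case (b).* Choose positive integers $i,j$ such that $\alpha=i/j$ satisfies

$$\max\Big\{\frac{1-\beta}{2},\frac{1-\theta}{2+\theta}\Big\}<\alpha<\frac{1-\theta}{2-\theta}.$$

Consider the free model with $\phi=1$ and $\eta\asymp\varepsilon^\alpha$. Then $k\le N\le1/(\ell\varepsilon)$ for small $\varepsilon$. Up to logarithmic factors, the three terms of (7), for $h\in[2H,\ell H]$, have orders

$$\varepsilon^{(1+\alpha)\theta},\qquad\varepsilon^{1-2\alpha},\qquad\varepsilon^{(1-\alpha)\theta}.$$

The exponents are strictly decreasing, so Lemma 5.3 applies. It remains to make the decision maker choose such a speed herself.

Start at clock $-6$, with $z=\nu=\zeta=0$, $w=\pi$ and $\phi=1$. Fix a smooth nonzero function $\psi$ supported in $[-4,-3]$, with $0\le\psi\le1/2$ and $|\psi'|\le L$. Modify the free model as follows.

- Multiply both the effect and the price of a correction by $\chi(s+2)$, and let noise act on $z$ only when $s\ge0$.
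- Give $\zeta$ a single fair shock $\pm\varepsilon$ when $s=-6$.
- Give $\nu$ the drift $\psi(s)|a|$, and redefine $\eta=(L/i)\sin^i\nu$.
- Add the reward $\psi(s)|a|(\sin^2\zeta-\sin^{2j}\nu)$ to $u$.

The model remains in $\mathcal M(\gamma,L)$. The $z$-row of $Db$ still has norm at most $L$, and the new $\nu$-row is nonzero only where the $z$-row vanishes.

The shock to $\zeta$ is observed before clock $-4$, and the evolution is then deterministic until clock $0$. At $z=0$, the mean-field continuation value after clock $-3$ is zero for every $\nu$. It is attained only by plans that never correct at a positive price. By the principle of optimality, the executed actions therefore maximize the discounted added reward, and $z$ stays at $0$ until its noise begins.

Let $\bar\nu\le1$ be the final value of $\nu$. The last action that raises $\nu$ has nonnegative reward, since otherwise it could be deleted. Hence $\bar\nu\le C\varepsilon^{1/j}$. The total added reward is at most $C\varepsilon^2\bar\nu$, whereas raising $\nu$ until it first exceeds $\varepsilon^{1/j}/2$ earns at least $c\varepsilon^{2+1/j}$. Thus $\bar\nu\asymp\varepsilon^{1/j}$ and $\eta\asymp\varepsilon^\alpha$.

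At the first review with nonnegative clock, $z$ is a sum of at most $k\le N$ shocks. By Chebyshev's inequality, $|z|<2H$ with probability at least $3/4$. From that review on, the model coincides with the free model. Lemma 5.3 gives $U^\varepsilon\le-c+O(\varepsilon^2)$, which completes the proof. □

## References

Bäuerle, N. and Höfer, S. (2023). Continuous-time mean field Markov decision models. arXiv:2307.01575.

Billingsley, P. (1999). *Convergence of Probability Measures*. Wiley, second edition.

Bumpensanti, P. and Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66.

Capuzzo-Dolcetta, I. and Ishii, H. (1984). Approximate solutions of the Bellman equation of deterministic control theory. *Applied Mathematics & Optimization*, 11:161–181.

Gast, N., Gaujal, B., and Le Boudec, J.-Y. (2012). Mean field for Markov decision processes: From discrete to continuous optimization. *IEEE Transactions on Automatic Control*, 57:2266–2280.

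Gim, M., Yang, H. J., and Kim, Y. (2026). Continuous-time Wasserstein distributionally robust control: Limits, duality, and stability. arXiv:2610.32080.

Jiang, N., Kulesza, A., Singh, S., and Lewis, R. (2015). The dependence of effective planning horizon on model accuracy. *Proceedings of AAMAS*.

Leland, H. E. (1985). Option pricing and replication with transactions costs. *Journal of Finance*, 40:1283–1301.

Liu, C., Shi, S., and De Schutter, B. (2024). Certainty-equivalence model predictive control: Stability, performance, and beyond. arXiv:2412.10625.

Maglaras, C. (2000). Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability*, 10:897–929.

Messerer, F., Baumgärtner, K., Lucia, S., and Diehl, M. (2024). Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. arXiv:2403.04559.

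Moldenhauer, R. H., Worthmann, K., Postoyan, R., Nešić, D., and Granzotto, M. (2026). Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521.

Sontag, E. D. (1999). Clocks and insensitivity to small measurement errors. *ESAIM: Control, Optimisation and Calculus of Variations*, 4:537–557.

Staudigl, M. (2013). A limit theorem for Markov decision processes. Working Paper 475, Institute of Mathematical Economics, Bielefeld University.
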